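# The least exact parameter of the lower order penalty function: what it controls and how well it can be estimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard reason for using a penalty function of order $k\in(0,1)$ is that its least exact penalty parameter $q^*(k)$ can be smaller than that of the $l_1$ penalty function. We ask what $q^*(k)$ controls on convex programs, and whether the saving can be determined. On a convex program, every local minimizer of the penalty function is optimal once the parameter exceeds $q^*(k)/k$, and the factor $1/k$ is sharp. For linear programs with $m$ constraints on a box, $q^*(k)$ can be approximated within a factor $2m^{1-k}$ in polynomial time. For fixed $k$ and $\delta>0$, approximating it within $m^{1-k-\delta}$ is NP-hard, both for these programs and for strongly convex quadratic programs. The same reduction gives the optimal hardness exponent for minimizing $\sum_i x_i^k$ over the nonnegative solutions of a linear system, for $0\le k<1$.

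**MSC:** 90C30; 90C60; 68Q17

**Keywords:** Lower order penalty function; Least exact penalty parameter; Smoothing method; Hardness of approximation

## 1 Introduction

We study the program

$$\min f_0(x)\quad\text{s.t. } f_i(x)\le 0,\ \ i=1,\dots,m,\qquad x\in X,\tag{P}$$

where $X$ is a compact box or $\mathbb R^n$. Its optimal value is denoted by $f^*$. For $0<k\le1$ put

$$V_k(x)=\sum_{i=1}^m\max\{f_i(x),0\}^k,\qquad \varphi_{q,k}(x)=f_0(x)+qV_k(x).$$

The case $k=1$ is Zangwill's penalty function [1]. Exactness for $k<1$ was studied by Wu et al. [2]. The *least exact penalty parameter* is

$$q^*(k)=\inf\{q\ge0:\ \varphi_{q,k}(x)\ge f^*\text{ for all }x\in X\}.\tag{1.1}$$

For $\frac12\le k<1$, Lian and Niu [3] smooth $\varphi_{q,k}$ to $\varphi_{q,k,\epsilon}=f_0+q\sum_i p_{k,\epsilon}(f_i)$, where

$$p_{k,\epsilon}(t)=\begin{cases}0,& t\le-\epsilon^k,\\ \frac k2\epsilon^{-1}(t+\epsilon^k)^2,&-\epsilon^k<t<0,\\ (t+\epsilon)^k+\frac k2\epsilon^{2k-1}-\epsilon^k,& t\ge0.\end{cases}$$

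They motivate the lower order by saying that $q^*(k)$ is much smaller than $q^*(1)$. Their theory concerns global minimizers, whereas their algorithm suggests a local solver. On one convex example they observe that the starting point does not matter, and on another they compare several values of $k$.

This suggests a question. *On a convex problem, does $q^*(k)$ govern the success of a local solver, and can one tell how much is saved by lowering the order?*

The first part has a positive answer, up to the sharp factor $1/k$. The second has a negative answer, and this is our main result. For linear programs with $q^*(1)=1$, it is NP-hard to distinguish

$$q^*(k)\ge m^{-\delta}\qquad\text{from}\qquad q^*(k)\le m^{k-1+\delta}.$$

A simple algorithm attains the ratio $2m^{1-k}$, so the exponent $1-k$ is optimal. By contrast, $q^*(1)$ is computable in polynomial time for linear programs.

Least exact parameters are studied analytically in [4, 5]. The closest complexity results known to us are the following.

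- Minimizing $\sum_i x_i^k$ over a polyhedron is strongly NP-hard [6], as is a composite version containing $V_k$ [7].
- For regression with concave penalties, hardness with polynomial *additive* error is proved in [8].
- For counting nonzero variables or violated linear relations, hardness factors $2^{\log^{1-\delta}n}$ are obtained in [9, 10], assuming that NP has no quasi-polynomial algorithms.
- Validating a big-$M$ constant in bilevel programming is hard [11].

We know of no earlier inapproximability result for $q^*(k)$ on convex programs.

Our reduction does not use the PCP theorem, but several of its ingredients have precedents. Lemma 3.1 is the list-recovery argument for folded Reed–Solomon codes [12, 13]. Umans [14] used dispersers to obtain nearly linear gaps, and Marx [15] used perfect hashing in hardness proofs for monotone circuits. Decoding through short lists of partial words is familiar from group testing [16], and amplification by self-composition is standard [9]. The main new step is Lemma 3.2, which makes a polynomial-size system of linear flow constraints carry out such a decoding.

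Section 2 relates $q^*(k)$ to local minimizers and gives the approximation algorithm. Section 3 proves the hardness results. Section 4 works out two examples, and Section 5 concludes.

## 2 The least exact penalty parameter

**Assumption 2.1** The functions $f_0,\dots,f_m$ are convex and continuously differentiable, (P) has an optimal solution $x^*$, and either $X$ is compact or $f_0$ is coercive.

No constraint qualification is assumed. When $q^*(k)$ is finite, (1.1) gives

$$f^*-f_0(x)\le q^*(k)V_k(x),\qquad x\in X.\tag{2.1}$$

Let $\bar q(k)$ be the infimum of the numbers $q'\ge0$ such that, for all $q>q'$, every local minimizer of $\varphi_{q,k}$ on $X$ solves (P).

**Theorem 2.1** *Under Assumption 2.1, for $0<k<1$,*

$$q^*(k)\le\bar q(k)\le q^*(k)/k.$$

*Proof* If $0<q<q^*(k)$, the minimum of $\varphi_{q,k}$ is attained and is less than $f^*$. A minimizer therefore does not solve (P). This proves the first inequality.

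For $x\in X$ and $0<\theta<1$, let $x_\theta=x+\theta(x^*-x)$. Convexity gives $f_i(x_\theta)\le(1-\theta)f_i(x)$ for $i\ge1$. Since $(1-\theta)^k\le1-k\theta$, we obtain

$$\varphi_{q,k}(x_\theta)\le\varphi_{q,k}(x)-\theta\bigl(\varphi_{kq,k}(x)-f^*\bigr).\tag{2.2}$$

If $kq>q^*(k)$ and $x$ does not solve (P), then $\varphi_{kq,k}(x)>f^*$ by (2.1). Hence $x$ is not a local minimizer. □

Inequality (2.2) is of quasar-convexity type [17]. Example 4.1 shows that the factor $1/k$ cannot be reduced. The same threshold works after smoothing.

**Theorem 2.2** *Let Assumption 2.1 hold, let $\frac12\le k<1$ and $kq>q^*(k)$, and put $\omega=\max\{\epsilon^k,\frac14\epsilon^{2k-1}\}$. If $x\in X$ satisfies $\nabla\varphi_{q,k,\epsilon}(x)^T(y-x)\ge0$ for all $y\in X$, then*

$$V_k(x)\le\frac{kq\,m\omega}{kq-q^*(k)},\qquad -q^*(k)V_k(x)\le f_0(x)-f^*\le kq\,m\omega .$$

*Proof* For $t<0$ we have $tp'_{k,\epsilon}(t)\ge-\frac k4\epsilon^{2k-1}$. For $t\ge0$,

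$$tp'_{k,\epsilon}(t)=k(t+\epsilon)^k-k\epsilon(t+\epsilon)^{k-1}\ge kt^k-k\epsilon^k.$$

Take $y=x^*$. By convexity and $p'_{k,\epsilon}\ge0$,

$$0\le f^*-f_0(x)-q\sum_i p'_{k,\epsilon}(f_i(x))f_i(x)\le f^*-f_0(x)-kqV_k(x)+kq\,m\omega.$$

Combining this with (2.1) gives the assertions. □

**Remark** For $k>\frac12$ these bounds vanish as $\epsilon\to0$. The algorithm of [3] multiplies $q$ by a constant $b$ at each step. If $b\ge2$, it passes $q^*(k)/k$ at most one step after passing $q^*(k)$.

We say that an algorithm *approximates $q^*(k)$ within $\Gamma$* if it returns a number between $q^*(k)$ and $\Gamma q^*(k)$.

**Theorem 2.3** *Fix a rational $k\in(0,1)$. For feasible linear programs (P) with rational data on a box, $q^*(1)$ can be computed, and $q^*(k)$ can be approximated within $2m^{1-k}$, in polynomial time.*

*Proof* Put

$$G(\rho)=\max\{f^*-f_0(x):x\in X,\ V_1(x)\le\rho\},\qquad \hat q=\sup_{\rho>0}G(\rho)/\rho^k .$$

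Since $V_1^k\le V_k\le m^{1-k}V_1^k$, we have

$$m^{k-1}\hat q\le q^*(k)\le\hat q.\tag{2.3}$$

The function $G$ is the value of a parametric linear program. It is nondecreasing, concave and piecewise linear, with $G(0)=0$. Its breakpoints are values of $\sum_i v_i$ at vertices of the polyhedron

$$\{(x,v):x\in X,\ v\ge0,\ f_i(x)\le v_i\text{ for all }i\}.$$

So for an integer $B$ polynomial in the input length, $G$ is linear on $[0,2^{-B}]$ and constant on $[2^B,\infty)$.

It follows that $q^*(1)=2^BG(2^{-B})$. Also, $\tilde q=\max_{|j|\le B}G(2^j)2^{-jk}$, taken over integers $j$, satisfies $\tilde q\le\hat q\le2^k\tilde q$. Return $2^k\tilde q$, rounded upward with relative error at most $2^{1-k}-1$. □

## 3 Hardness of estimating the parameter

We reduce from 3-SAT. Fix an integer $s\ge2$. Let $\Psi$ be a formula with $N\ge4s$ variables and at most $N$ clauses, which can be arranged by adding unused variables. Throughout, "polynomial" means polynomial in $N$ for fixed $s$, and $0^0=0$.

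Put $D=N^s$. Choose a prime $r$ with $2sN^2D\le r\le4sN^2D$, and a generator $\gamma$ of $\mathbb F_r^*$. Let $\Sigma=\mathbb F_r^s$. Then

$$N<D\le r\le N^{s+3},\qquad N^{s^2}\le|\Sigma|\le N^{s^2+3s}.$$

Identify a word $w\in\{0,1\}^t$, $t\le N$, with the polynomial $w(Z)=\sum_{i=1}^t w_iZ^{i-1}$. For $\alpha\in\mathbb F_r$ define

$$g_\alpha(w)=\bigl(w(\alpha),w(\gamma\alpha),\dots,w(\gamma^{s-1}\alpha)\bigr)\in\Sigma.$$

Call $w$ *heavy* for a set $T\subset\Sigma$ if $g_\alpha(w)\in T$ for more than $r/(2N)$ values of $\alpha$.

**Lemma 3.1** *If $|T|<D^s$, then for each $1\le t\le N$ at most $r^s$ words of length $t$ are heavy for $T$.*

*Proof* By counting coefficients, some nonzero $Q\in\mathbb F_r[Y_1,\dots,Y_s]$, of degree less than $D$ in each variable, vanishes on $T$. If $w$ is heavy, the polynomial

$$Q\bigl(w(Z),w(\gamma Z),\dots,w(\gamma^{s-1}Z)\bigr)$$

has degree less than $sND\le r/(2N)$ and more than $r/(2N)$ roots. It is therefore zero.

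The polynomial $Z^{r-1}-\gamma$ is irreducible over $\mathbb F_r$, because each root $\zeta$ has the $r-1$ distinct conjugates $\zeta^{r^i}=\gamma^i\zeta$. For such a root, $w(\gamma^i\zeta)=w(\zeta)^{r^i}$. Thus $w(\zeta)$ is a root of $Q(Y,Y^r,\dots,Y^{r^{s-1}})$. This polynomial has degree less than $r^s$, and it is nonzero because $D\le r$. Since $t\le r-1$, distinct words of length $t$ give distinct values $w(\zeta)$. □

**Lemma 3.2** *One can construct in polynomial time a system of linear equations with integer coefficients in nonnegative unknowns $(u,z)$, $u\in\mathbb R^\Sigma$, with the following properties. Its solution set $\mathcal U$ is nonempty, lies in the unit cube, and satisfies $\sum_v u_v=1$. Moreover:*

1. *If $\Psi$ is satisfiable, some solution has at most $N^{s+4}$ nonzero coordinates $u_v$.*
2. *If $\Psi$ is unsatisfiable, every solution satisfies $\sum_vu_v^k\ge N^{s^2(1-k)-3}$ for all $0\le k<1$.*

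*Proof* Choose a prime $R$ with $2N^2r^{2s}<R\le4N^2r^{2s}$. For $\sigma\in\mathbb F_R$ let $h_\sigma(w)=w(\sigma)\in\mathbb F_R$. Write $y^t$ for the prefix of length $t$ of an assignment $y\in\{0,1\}^N$.

*Step 1: the system.* Consider a vector $u$ together with probability measures $\mu_{\sigma,\alpha,C}$ on $\{0,1\}^N$, one for each $\sigma\in\mathbb F_R$, $\alpha\in\mathbb F_r$ and clause $C$. We require:

- **(C1)** The measure $\mu_{\sigma,\alpha,C}$ is supported on assignments satisfying $C$.
- **(C2)** For each $\sigma$ and $t$, the law of $h_\sigma(y^t)$ under $\mu_{\sigma,\alpha,C}$ does not depend on $(\alpha,C)$.
- **(C3)** For each $\sigma$ and $C$, the vector $u$ is the law of $g_\alpha(y^t)$, where $\alpha\in\mathbb F_r$ and $t\in\{1,\dots,N\}$ are independent and uniform and $y$ is drawn from $\mu_{\sigma,\alpha,C}$.

These conditions have a linear description of polynomial size. Fix $(\sigma,\alpha,C)$, and give a word $w$ the state

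$$\bigl(h_\sigma(w),\,g_\alpha(w),\,\chi_C(w)\bigr),$$

where $\chi_C(w)=1$ if $w$ already satisfies $C$ and $\chi_C(w)=0$ otherwise. The state of $y^{t+1}$ is determined by $t$, the state of $y^t$ and the bit $y_{t+1}$. This defines a layered directed graph with one initial vertex, at most $2Rr^s$ vertices per layer, and arcs labelled by bits.

The paths ending in layer $N$ with $\chi_C=1$ correspond to the assignments satisfying $C$. A probability measure on these paths gives a unit flow. Conversely, by path decomposition, every unit flow to those final vertices arises in this way. The flow through a vertex is the probability of its state.

Hence (C2) and (C3) are linear equations in $u$ and the arc flows $z$. We use these equations, with denominators cleared, together with the flow equations.

If $y$ satisfies $\Psi$, take every measure to be the point mass at $y$. Then $u$ has at most $Nr\le N^{s+4}$ nonzero coordinates, which proves (1).

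If the system has no solution, which can be tested in polynomial time, then $\Psi$ is unsatisfiable. In that case we replace the system by $|\Sigma|u_v=1$, $v\in\Sigma$, for which (2) is clear. It remains to prove (2) for a solution of (C1)–(C3).

*Step 2: short lists and an injective hash.* Let $T$ index the $D^s-1$ largest coordinates of $u$, and put $\eta=\sum_{v\notin T}u_v$. Let $\mathcal L_t$ be the set of words of length $t$ all of whose nonempty prefixes are heavy for $T$. Thus $\mathcal L_0$ consists of the empty word. For $t\ge1$ put

$$\mathcal M_t=\mathcal L_{t-1}\times\{0,1\},\qquad\mathcal E_t=\mathcal M_t\setminus\mathcal L_t.$$

No word in $\mathcal E_t$ is heavy, and Lemma 3.1 gives $|\mathcal M_t|\le2r^s$.

These sets do not depend on $\sigma$. Two distinct words of equal length have the same value of $h_\sigma$ for fewer than $N$ values of $\sigma$. Since $R>N\cdot2r^{2s}\cdot N$, we can fix $\sigma$ so that $h=h_\sigma$ is injective on every $\mathcal M_t$. Let $\nu_t$ be the common law of $h(y^t)$ given by (C2).

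*Step 3: little mass leaves the lists.* Fix a clause $C$. Let $\mathbb P$ refer to choosing $\alpha$ uniformly and then drawing $y$ from $\mu_{\sigma,\alpha,C}$. Put

$$e_t=\mathbb P(y^t\notin\mathcal L_t),\qquad\eta_t=\mathbb P(g_\alpha(y^t)\notin T).$$

Then $0=e_0\le e_1\le\dots\le e_N$, and (C3) gives $\sum_{t=1}^N\eta_t=N\eta$.

By injectivity on $\mathcal M_t$, the event $y^t\in\mathcal L_t$ excludes $h(y^t)\in h(\mathcal E_t)$. Therefore

$$\sum_{w\in\mathcal E_t}\nu_t(h(w))=\nu_t(h(\mathcal E_t))\le e_t.$$

For every $\alpha$ and $w$, (C2) gives $\mu_{\sigma,\alpha,C}(y^t=w)\le\nu_t(h(w))$. As the words of $\mathcal E_t$ are not heavy,

$$\begin{aligned}e_t-e_{t-1}=\mathbb P(y^t\in\mathcal E_t)&\le\eta_t+\sum_{w\in\mathcal E_t}\frac{|\{\alpha:g_\alpha(w)\in T\}|}{r}\,\nu_t(h(w))\\&\le\eta_t+\frac{e_t}{2N}.\end{aligned}$$

Summing over $t$ yields $e_N\le N\eta+e_N/2$. Hence, for every clause $C$,

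$$e_N\le2N\eta.\tag{3.1}$$

*Step 4: the clauses.* Let $W_C$ be the set of words in $\mathcal L_N$ that violate $C$. If $y$ satisfies $C$ and $h(y)\in h(W_C)$, injectivity forces $y\notin\mathcal L_N$. So (C1) and (3.1) give $\nu_N(h(W_C))\le2N\eta$.

If $\Psi$ is unsatisfiable, the sets $W_C$ cover $\mathcal L_N$. Using (3.1) again,

$$1-2N\eta\le\nu_N(h(\mathcal L_N))\le2N^2\eta.$$

Thus $\eta\ge1/(4N^2)\ge N^{-3}$. Finally, $u_v\le D^{-s}$ for $v\notin T$, so

$$\sum_vu_v^k\ge D^{s(1-k)}\eta\ge N^{s^2(1-k)-3}.\qquad\square$$

The system of Lemma 3.2 is much larger than $\Sigma$. We now compose it with itself to make this overhead negligible.

Choose an integer $d\ge1$, depending only on $s$, such that the number of unknowns, plus twice the number of equations, plus three, is at most $N^d$. Let $\mathcal K$ be the cone of nonnegative triples $(\tau,u,z)$ satisfying the equations with their right-hand sides multiplied by $\tau$. Since $\mathcal U$ is nonempty and bounded, $(\tau,u,z)\in\mathcal K$ means exactly that $\tau\ge0$ and $(u,z)\in\tau\mathcal U$.

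Consider the tree whose nodes are the words $\pi$ over $\Sigma$ of length at most $d$. Give every node an unknown $\tau_\pi$, and every internal node a vector of unknowns $z_\pi$. Let $\mathcal Q\subset[0,1]^n$ be the polytope defined by

$$0\le\tau_\emptyset\le1,\qquad\bigl(\tau_\pi,(\tau_{\pi v})_{v\in\Sigma},z_\pi\bigr)\in\mathcal K\quad\text{for all internal }\pi.$$

Write it as $Ax\le\beta$ with integer data, including all the sign constraints. Let $m$ be the number of rows of $A$ plus the number $|\Sigma|^d$ of leaves. Then

$$N^{ds^2}\le n\le m\le N^d|\Sigma|^d\le N^{d(s^2+3s+1)}.\tag{3.2}$$

For $0\le k\le1$, put $\Phi_k=\min_{\mathcal U}\sum_vu_v^k$. Note that $\Phi_1=1$ and $\Phi_k^d\le m$.

**Lemma 3.3** *Every point of $\mathcal Q$ satisfies*

$$\sum_{\pi\in\Sigma^d}\tau_\pi^k\ge\Phi_k^d\,\tau_\emptyset^k,$$

*and equality holds at some point with $\tau_\emptyset=1$.*

*Proof* At every internal node, $\sum_v\tau_{\pi v}^k\ge\Phi_k\tau_\pi^k$. Apply this level by level. For equality, use at each internal node the multiple by $\tau_\pi$ of one fixed minimizer in $\mathcal U$. □

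**Theorem 3.1** *Fix $k\in(0,1)$ and $0<\delta<(1-k)/2$. It is NP-hard to distinguish*

$$\text{(A)}\ \ q^*(k)\ge m^{-\delta}\qquad\text{from}\qquad\text{(B)}\ \ q^*(k)\le m^{k-1+\delta}$$

*in each of the following classes of problems (P) with rational data:*

1. *linear programs with $X=[-1,1]^n$ and $q^*(1)=1$;*
2. *linearly constrained, strongly convex quadratic programs with $X=\mathbb R^n$ and $\frac12\le q^*(1)\le1$.*

*Proof* We use Hoffman's bound in the form of [18, Theorem 10.5]. Let $\lambda$ be the largest absolute entry of $A$, and let $H=n\cdot n!\,\lambda^n$. If $\rho$ is the largest violation of $Ax\le\beta$ at a point $x$, then some $\bar x\in\mathcal Q$ satisfies $\|x-\bar x\|_\infty\le H\rho$.

Put $M=H(m+mn)^{\lceil1/k\rceil}$, an integer of polynomial bit length. Define (P) by

$$f_0(x)=-\tau_\emptyset+\kappa\|x\|_2^2,\qquad\tau_\pi\le0\ \ (\pi\in\Sigma^d),\qquad M(Ax-\beta)\le0.$$

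Here $\kappa=0$ in class (1) and $\kappa=1/(2n)$ in class (2). There are $m$ constraints. The only feasible point is $0$, so $f^*=0$. In both classes $-f_0\le n$ on $X$.

We claim that, for $l\in\{k,1\}$,

$$(1-\kappa n)\,\Phi_l^{-d}\le q^*(l)\le\Phi_l^{-d}.\tag{3.3}$$

The equality point of Lemma 3.3 has $V_l=\Phi_l^d$ and $-f_0\ge1-\kappa n$. This gives the lower bound.

For the upper bound, take $x\in X$ with $\rho$ and $\bar x$ as above. Since $0\le\bar\tau_\emptyset\le1$,

$$-f_0(x)\le\bar\tau_\emptyset+\min\{H\rho,n\}\le\bar\tau_\emptyset^{\,l}+n(H\rho)^l.$$

Multiply by $\Phi_l^d\le m$, and use Lemma 3.3 and the subadditivity of $t\mapsto t^l$:

$$\begin{aligned}-\Phi_l^df_0(x)&\le\sum_{\pi\in\Sigma^d}\max\{\tau_\pi,0\}^l+(m+mn)(H\rho)^l\\&\le\sum_{\pi\in\Sigma^d}\max\{\tau_\pi,0\}^l+(M\rho)^l\le V_l(x).\end{aligned}$$

This proves (3.3). Taking $l=1$ gives the stated values of $q^*(1)$.

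If $\Psi$ is satisfiable, then $\Phi_k\le N^{s+4}$ by Lemma 3.2. By (3.2) and (3.3),

$$q^*(k)\ge N^{-d(s+5)}\ge m^{-(s+5)/s^2}.$$

If $\Psi$ is unsatisfiable and $s^2(1-k)>3$, then

$$q^*(k)\le N^{-d(s^2(1-k)-3)}\le m^{-(s^2(1-k)-3)/(s^2+3s+1)}.$$

The final exponents tend to $0$ and $k-1$ as $s\to\infty$. For a sufficiently large constant $s$, satisfiable formulas therefore give (A) and unsatisfiable ones give (B). □

**Corollary 3.1** *Fix $k\in(0,1)$ and $0<\delta<1-k$. Unless $\mathrm P=\mathrm{NP}$, neither $q^*(k)$ nor $\bar q(k)$ can be approximated within $m^{1-k-\delta}$ in polynomial time, in either class of Theorem 3.1.*

*Proof* Apply Theorem 3.1 with $\delta/3$, and use Theorem 2.1. In case (A) the output is at least $m^{-\delta/3}$. In case (B) it is at most $m^{-2\delta/3}/k$, which is smaller for large $m$. □

**Remark** Case (B) corresponds to unsatisfiable formulas. So unless $\mathrm{NP}=\mathrm{coNP}$, there is not even a system of short, efficiently checkable proofs of exactness that always reaches within $m^{1-k-\delta}$ of $q^*(k)$.

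The construction also determines the approximation exponent of the problem in [6].

**Corollary 3.2** *Fix $0\le k<1$ and $0<\delta<1-k$. It is NP-hard to approximate*

$$\min\Bigl\{\sum_{i=1}^nx_i^k:\ Ex=c,\ x\ge0\Bigr\}$$

*within $n^{1-k-\delta}$. A solution of least $l_1$ norm achieves the factor $n^{1-k}$.*

*Proof* Use the equations of $\mathcal Q$ together with $\tau_\emptyset=1$.

If $\Psi$ is satisfiable, use the solution from Lemma 3.2(1) at every internal node. At most $2N^{d(s+4)}$ nodes have $\tau_\pi\ne0$. Each contributes at most $N^d$ nonzero unknowns, all at most $1$. The minimum is thus at most $N^{d(s+6)}\le n^{(s+6)/s^2}$.

If $\Psi$ is unsatisfiable, Lemmas 3.2 and 3.3 show that the minimum is at least $N^{d(s^2(1-k)-3)}$. By (3.2), a large constant $s$ gives the required gap.

The last assertion follows from $\|x\|_1^k\le\sum_ix_i^k\le n^{1-k}\|x\|_1^k$. □

For $k=0$, this is the problem of finding a sparsest nonnegative solution of a linear system, and the hardness factor is $n^{1-\delta}$.

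## 4 Numerical examples

All values below are obtained from closed formulas.

**Example 4.1** Minimize $-x$ on $X=[-1,1]$ subject to $m$ copies of $x/m\le0$.

Here $V_k(x)=m^{1-k}\max\{x,0\}^k$. Hence $q^*(1)=\hat q=1$ and $q^*(k)=m^{k-1}$, so the left inequality in (2.3) is attained.

If $q<q^*(k)/k$, the derivative of $\varphi_{q,k}$ at $x=1$ is $-1+kqm^{1-k}<0$. The infeasible point $x=1$ is then a strict local minimizer on $X$. For $k\ge\frac12$ the same is true of $\varphi_{q,k,\epsilon}$ for every $\epsilon>0$, since its derivative there is $-1+kq(1/m+\epsilon)^{k-1}<0$. Thus $\bar q(k)=q^*(k)/k$, and the threshold in Theorems 2.1 and 2.2 is sharp.

**Example 4.2** Example 4.2 of [3], with $X=\mathbb R^2$, is

$$\begin{aligned}&\min\ -2x_1-6x_2+x_1^2-2x_1x_2+2x_2^2\\&\ \text{s.t. }x_1+x_2\le2,\quad-x_1+2x_2\le2,\quad x_1,x_2\ge0.\end{aligned}$$

Its optimal value is $-7.2$. On the line $x_1+x_2=2+t$, the objective is minimized at $(0.8+0.6t,\,1.2+0.4t)$, with value $-7.2-2.8t+0.2t^2$. This point satisfies the other constraints for $0\le t\le2$. Therefore

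$$\sup_{0<t\le2}(2.8-0.2t)t^{1-k}\le q^*(k)\le\sup_{t>0}(2.8-0.2t)t^{1-k}.$$

In particular $q^*(1)=2.8$. For the orders tested in [3], this and Theorem 2.1 give the following bounds.

| $k$ | Interval containing $q^*(k)$ | Upper bound on $\bar q(k)$ |
|---|---|---|
| $8/9$ | $[2.61,\ 2.62]$ | $2.95$ |
| $3/4$ | $[2.85,\ 2.90]$ | $3.87$ |
| $3/5$ | $[3.16,\ 3.49]$ | $5.81$ |

For two of the three orders, lowering $k$ *increases* the least exact parameter. The bounds agree with Tables 4–6 of [3], where $q=2$ gives an infeasible iterate and $q=20$ a nearly optimal one.

## 5 Concluding remarks

On convex programs, the least exact parameter determines, within the factor $1/k$, when all local minimizers of the lower order penalty function become optimal. For linear programs on a box, the best exponent of $m$ with which either threshold can be approximated in polynomial time is $1-k$, unless $\mathrm P=\mathrm{NP}$. The saving over the $l_1$ penalty can be large or absent, and it is NP-hard to tell which occurs.

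The instances in Theorem 3.1 have a single feasible point and use an exponentially large scaling factor $M$. We do not claim that theorem under Slater's condition or with polynomially bounded coefficients.
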